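# A Cube-Root Law for the Ideal Paths of Logistic Gradient Descent at Large Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** When logistic gradient descent (GD) on separable data starts from a large pretrained parameter, its rescaled trajectory follows the piecewise linear *ideal path* of Xiao and Jia. The number of segments measures the cost of constructing this path and limits how often a prediction can reverse along it. We determine the growth of this number on noisy data. For an arbitrary set of $n$ samples in dimension $d$, perturbed by Gaussian noise of size $\sigma$, the expected maximum over all initializations is at most $(100nd/(\sigma p_*))^{O(\min\{n,d\}^{1/3})}$, where $p_*$ is the smallest sample weight. The bound covers both stages of the path and assumes no lower bound on the margin. Without noise, the count can be exponential even for nearly orthonormal features. The exponent $1/3$ is optimal: on standard Gaussian data with $n\le d\le2n$, the maximum is $\exp(n^{1/3+o(1)})$ with high probability. On such data, fixed-step GD from a suitable large initialization reverses its prediction on one evaluation point that many times.

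## 1. Introduction

A model trained on one task is often the starting point for another, and its intermediate behavior can differ sharply from its behavior at either endpoint. Xiao and Jia (2026) describe this behavior for separable logistic regression. At large initialization, GD follows a polygonal ideal path, which first corrects negative margins and then increases the minimum margin. The path can be built one segment at a time, and its vertices determine the peak evaluation loss.

The usefulness of this description depends on its size. Xiao and Jia prove finiteness by observing that no active set repeats within a stage. This allows exponentially many segments, and we show that so many can occur. Such examples need exact relations among the features, however, and noise destroys those relations. We therefore ask how complicated a training trajectory the initialization can produce when the data are noisy.

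The answer lies strictly between polynomial and exponential. On Gaussian data with $n\le d\le 2n$, the logarithm of the largest possible number of segments is $n^{1/3}$ up to logarithmic factors. The upper bound holds for every dataset after a small perturbation, and for all initializations at once.

### 1.1 Contributions

- We prove a smoothed upper bound with exponent $\min\{n,d\}^{1/3}$ for the complete ideal path. It holds for all $n$ and $d$, even when the initialization is chosen after the noise is seen (Section 3.1).

- We prove that the exponent is attained on standard Gaussian data. The initialization can select samples that cancel the noise in a small subproblem, which then runs a binary counter (Section 3.2).

- We obtain the same law for reversals of a prediction, and bound the work needed to compute the limiting loss functionals (Section 4).

### 1.2 Related Work

**Training trajectories and their complexity.** Soudry et al. (2018) identify the limiting direction of logistic GD. Xiao and Jia (2026) supply the ideal path, its convergence theorem, and the decrease of speed at each vertex. That decrease is the potential used in our upper bound. Following Klee and Minty (1972), exponential worst-case examples are known for the Lasso path (Mairal and Yu 2012), the SVM path (Gärtner et al. 2012), and Wolfe's method (De Loera et al. 2020). Closest to our noiseless example is the lower bound of Morin et al. (2001) for the gravitational method of Chang and Murty (1989).

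**Smoothed analysis.** Spielman and Teng (2004) introduced smoothed analysis for the shadow-vertex simplex method; see Bach and Huiberts (2025) for recent bounds. That method follows the optimum of a parametric program, so membership in its path is a static condition. An active set on an ideal path depends on the entire preceding motion. We instead use the strategy, familiar from local search, of showing that a long run of small improvements forces many independent coincidences (Manthey and Röglin 2009, Etscheid and Röglin 2017). Global conditioning does not suffice here: Rademacher and Shu (2020) show that it can remain exponentially poor after perturbation. We know of no earlier subexponential bound for ideal paths.

**Rare structures in random data.** Selecting a subset of random objects can match a target to exponential precision (Lueker 1998, Rademacher and Shu 2020). Our lower bound uses this idea to prescribe an entire projected Gram matrix. The existence of the subset follows from the spread theorem of Frankston et al. (2021).

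## 2. The Ideal Path and Its Segments

### 2.1 Logistic GD at large initialization

Let $Z$ have rows $z_1^\top,\dots,z_n^\top$, the signed features in $\mathbb R^d$. The weights $p_i>0$ sum to one, and $p_*=\min_ip_i$. The data are *separable* if some $x$ has $z_i^\top x>0$ for all $i$. GD with step size $\eta$ is
$$w_{t+1}=w_t+\eta\sum_i\frac{p_iz_i}{1+e^{z_i^\top w_t}}.$$

The ideal path $P$ from $u_0$ solves $\dot x=Z^\top\lambda$ almost everywhere, with coefficients depending on the stage.

- **Stage 1** lasts while some margin $z_i^\top x$ is negative. Here $\lambda_i=p_i$ for a negative margin, $\lambda_i=0$ for a positive margin, and $\lambda_i\in[0,p_i]$ for a zero margin.
- **Stage 2** follows. Here $\lambda$ is a probability vector supported on the samples of minimum margin.

We use the following results of Xiao and Jia (2026, Proposition 1, Theorem 2, and Appendix A) for separable data.

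**(F1)** The path is unique, continuous, and piecewise linear, with finitely many pieces. Stage 1 ends at a finite time $\tau_*$.

**(F2)** Along a piece with velocity $v$, the function $\sum_ip_i[-z_i^\top x]_+$ has derivative $-\|v\|^2$ in Stage 1, and $\min_iz_i^\top x$ has derivative $\|v\|^2$ in Stage 2. Moreover, $\gamma p_*\le\|v\|\le\max_i\|z_i\|$, where $\gamma$ is the distance from the origin to the convex hull of the features.

**(F3)** Fix $\eta>0$ and let $w_0=Ru_0+o(R)$. After an increasing time change, the linear interpolation of $w_t/R$ converges to $P$ uniformly on bounded intervals as $R\to\infty$.

### 2.2 Segment counts and the data model

A *segment* is a maximal interval of constant velocity within one stage. Let $N(u_0)$ be the number of segments, and put
$$N^*=\max_{u_0\in\mathbb R^d}N(u_0).$$
We set $N^*=0$ for nonseparable data.

In the *smoothed model*, the weights are fixed and the features are independent, with
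$$z_i\sim\mathcal N(\bar z_i,\sigma^2I_d),\qquad\|\bar z_i\|\le1,\qquad0<\sigma\le1.$$
The means are arbitrary. Write
$$\nu=\min\{n,d\},\qquad M=\left\lceil\frac{100nd}{\sigma p_*}\right\rceil.$$

## 3. Complexity Results

### 3.1 A Uniform Upper Bound

**Theorem 1 (Smoothed complexity of the ideal path).** *There is an absolute constant $C$ such that, in the smoothed model,*
$$\mathbb E\,N^*\le M^{C\nu^{1/3}},\qquad\mathbb P\big(N^*>M^{C\nu^{1/3}}\big)\le M^{-\nu}.$$

### 3.2 Matching Lower Bounds

Good conditioning alone does not give such a bound.

**Proposition 2 (Noiseless data).** *Let $r\ge2$ and $0<\mu\le1/100$. There are $n=d=2r$ equally weighted features with $\|ZZ^\top-I\|\le5\mu$ and $N^*\ge2^{r-1}$.*

Part of this behavior survives on completely random data.

**Theorem 3 (Gaussian data).** *Let $n\le d\le2n$, let the features be independent $\mathcal N(0,I_d)$ vectors with equal weights, and set $r=\lfloor d^{1/3}/\log d\rfloor$. With probability tending to one as $d\to\infty$, there are $u_0,z_{\rm ev}\in\mathbb R^d$ and $2^{r-1}+1$ increasing times in $[0,\tau_*)$ at which $z_{\rm ev}^\top P$ is alternately negative and positive.*

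An affine function changes sign at most once. For these data, Theorems 1 and 3 therefore give, with probability tending to one,
$$c\,\frac{n^{1/3}}{\log n}\le\log N^*\le C\,n^{1/3}\log n,\tag{1}$$
where $c,C>0$ are absolute constants. Appendix C.3 extends the lower bound to smoothed instances with $d<n\le d^{O(1)}$.

### 3.3 Proof Sketch

Suppose a stage has $M^{Ck}$ segments. The squared speed decreases at every vertex, so there are long runs in which it barely changes. Each block of such a run yields about $k$ nearly vanishing quantities, which are rates of change of margins or distances of coefficients from their bounds.

Many blocks share the same $k$ indices. If their velocities or coefficient vectors robustly span $k$ dimensions, the data satisfy about $k^2$ independent linear conditions, each to precision $M^{-\Omega(k)}$. This has probability $M^{-\Omega(k^3)}$. The initialization chooses among only $M^{O(\nu)}$ active sets, so it cannot find such a configuration when $k^3$ is large compared with $\nu$.

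The vectors therefore lie near subspaces of dimension at most $k$. Such a subspace contains only $M^{O(k)}$ patterns of coordinate magnitudes. We show that blocks with the same pattern have almost the same speed, which bounds their number. When $n>d$, this step needs a coordinatewise inequality that comes from the positions along the path (Lemma 5(iii)).

The lower bound has the same three factors. A counter with $2^{r-1}$ segments is specified by a $2r\times2r$ Gram matrix, to precision $d^{-O(r)}$. Samples held at zero margin project their span out of the dynamics. Choosing those samples changes the effective Gram matrix, and there are enough choices to prescribe $O(r^3\log d)$ bits of it.

## 4. Path Functionals

The construction of Xiao and Jia solves one minimum-norm problem for each event. No event lies inside a segment (Appendix A.1), so it solves exactly $N(u_0)$ problems. Its vertices give the limiting peak evaluation loss and both cumulative-loss coefficients. Theorem 1 bounds the number of subproblems needed for all these quantities.

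The lower bound also concerns the actual iterates.

**Corollary 4 (Repeated forgetting and recovery).** *In the setting of Theorem 3, the following hold with probability tending to one.*

1. *The largest number of sign reversals of $z_{\rm ev}^\top P$, over all $u_0$ and $z_{\rm ev}$, is $\exp(n^{1/3+o(1)})$.*
2. *There are $u_0$, $z_{\rm ev}$, and $c_0>0$ with the following property. For every fixed $\eta>0$ and all sufficiently large $R$, GD from $Ru_0+o(R)$ has $2^{r-1}+1$ iterates, in increasing order of time, whose evaluation losses $\log(1+e^{-z_{\rm ev}^\top w_t})$ are alternately at least $c_0R$ and at most $e^{-c_0R}$.*

*Proof.* The number of reversals lies between $2^{r-1}$ and $N^*$, which gives the first claim. At the finitely many times in Theorem 3, $z_{\rm ev}^\top P$ is bounded away from zero. By (F3) and the boundedness of the GD steps, there are corresponding iterates whose evaluation margins are alternately at most $-c_0R$ and at least $c_0R$. ∎

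The constant $c_0$ depends on the data and is very small in our construction. As in (F3), the data are fixed before $R$ grows.

## 5. Conclusion

Noise reduces the worst-case length of the ideal-path construction from exponential to stretched exponential, and the exponent is exactly $1/3$. Two questions remain open. One is the logarithmic gap in (1). The other concerns initializations independent of the noise: Theorem 1 covers them, but our lower bound does not, and a polynomial bound may hold in that case.

## Appendix A. Geometry of Consecutive Segments

Assume that the data are separable and in general position: any $d$ or fewer features are linearly independent, and no affine hyperplane contains $d+1$ of them. General position holds almost surely. We work within one stage at a time.

### A.1 Patterns and rates

Define the *gap* of sample $i$ by $g_i=z_i^\top x$ in Stage 1 and by $g_i=z_i^\top x-\min_jz_j^\top x$ in Stage 2.

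Each gap has constant sign in the interior of a segment. In Stage 1, the sum $\sum_ip_i[-g_i]_+$ is affine there by (F2). Each convex summand is then affine, so no margin crosses zero. In Stage 2, each gap is affine and nonnegative. We identify a segment with the sign vector of its gaps.

We also need sign vectors that the path does not visit. A *pattern* is a vector $a\in\{-,0,+\}^n$ whose *free set* $S_a=\{i:a_i=0\}$ has at most $d$ elements. In Stage 2 we require that $S_a\ne\emptyset$ and that no sign is negative. Indices outside $S_a$ are *fixed*. Let $\lambda^a$ minimize $\|Z^\top\lambda\|$ subject only to
$$\lambda_i=p_i\ \ (a_i=-),\qquad\lambda_i=0\ \ (a_i=+),\qquad\text{and, in Stage 2, }\sum_i\lambda_i=1.$$
The minimizer is unique by general position. Put $v_a=Z^\top\lambda^a$, and define the *rates*
$$s^a=Zv_a\quad\text{(Stage 1)},\qquad s^a=Zv_a-\|v_a\|^2\mathbf 1\quad\text{(Stage 2)}.$$
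The optimality condition is $s_i^a=0$ for $i\in S_a$. The *endpoints* of index $i$ are $0$ and $p_i$ in Stage 1, and just $0$ in Stage 2. Thus $\lambda_i^a$ is an endpoint whenever $s_i^a\ne0$.

On a segment, the free gaps vanish identically. Their features lie in a hyperplane normal to the nonzero velocity, so there are at most $d$ of them. The coefficients of the flow satisfy the optimality condition. Hence segment $a$ has coefficients $\lambda^a$, velocity $v_a$, and $\dot g=s^a$.

For any two patterns,
$$(v_b-v_a)^\top v_a=\sum_i(\lambda_i^b-\lambda_i^a)s_i^a.\tag{2}$$
Convexity of the squared norm therefore gives
$$\|v_a\|^2-\|v_b\|^2\le2n\,\Pi(b,a),\qquad\Pi(b,a):=\max_i|\lambda_i^b-\lambda_i^a|\,|s_i^a|.\tag{3}$$
If $a$ and $b$ are both segments, their coefficients respect the bounds of the flow. Consequently,
$$(\lambda_i^b-\lambda_i^a)\,g_i(t)\ge0\qquad\text{for all }i\text{ and all }t\text{ in segment }a.\tag{4}$$

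### A.2 Runs with a small change of speed

A *run* is a sequence of consecutive bounded segments in one stage. Its *drop* is its first squared speed minus its last. An index is *involved* in the run if it is free in some segment or its sign changes.

**Lemma 5 (Estimates along a run).** *Suppose $\max_i\|z_i\|\le M$. In a run of $\ell$ segments with drop at most $\Delta$, the speeds strictly decrease, and the following hold for all segments $a,b$ of the run.*

*(i) $\|v_a-v_b\|^2\le\ell\Delta$.*

*(ii) $|s_i^a|\le M^2\sqrt{\ell\Delta}$ for every involved index $i$.*

*(iii) If $a$ has the longest duration $\tau_a$ in the run, then for every $i$ and every $t$ in $a$,*
$$|\lambda_i^b-\lambda_i^a|\,\max\{|s_i^a|,\ |g_i(t)|/\tau_a\}\le\ell^2\Delta.$$

*Proof.* First let $b$ immediately follow $a$. By (2),
$$\|v_a\|^2-\|v_b\|^2=\|v_a-v_b\|^2+2\sum_i(\lambda_i^a-\lambda_i^b)s_i^b.\tag{5}$$
If $\lambda_i^a\ne\lambda_i^b$, then $g_i$ vanishes at the common vertex, so $s_i^b$ has the sign of $g_i$ on $b$. Every summand in (5) is thus nonnegative by (4). This proves the strict decrease. Summing (5) and applying Cauchy–Schwarz proves (i).

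An involved index is either free in some segment $b$, or passes directly between the two nonzero signs on entering some segment $b$. In the first case $s_i^b=0$. In the second, (5) gives
$$|s_i^b|\le\frac{\min\{\Delta,M^2\}}{2p_*}\le\frac{M\sqrt\Delta}{2p_*}.$$
Since $|s_i^a-s_i^b|\le3M\|v_a-v_b\|$ and $1/p_*\le M/100$, part (ii) follows.

For (iii), take $t$ in $a$ and $t'$ in $b$. Summing (4) with the roles reversed gives $(v_b-v_a)^\top x(t')\le0$. Hence
$$\sum_i(\lambda_i^b-\lambda_i^a)g_i(t)=(v_b-v_a)^\top x(t)\le(v_b-v_a)^\top\big(x(t)-x(t')\big).$$
For every segment $c$ of the run,
$$2(v_b-v_a)^\top v_c=\|v_b\|^2-\|v_a\|^2+\|v_a-v_c\|^2-\|v_b-v_c\|^2,$$
so $|(v_b-v_a)^\top v_c|\le\ell\Delta$. As $|t-t'|\le\ell\tau_a$, the preceding sum is at most $\ell^2\tau_a\Delta$. By (4), each of its terms lies in $[0,\ell^2\tau_a\Delta]$ throughout $a$. The $i$th term is affine with slope $(\lambda_i^b-\lambda_i^a)s_i^a$, which gives both bounds. ∎

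## Appendix B. Proof of the Upper Bound

Set
$$k=\max\{4,\lceil\nu^{1/3}\rceil\},\qquad K=k^2,\qquad L=M^{40k}.$$
Then $\nu\le k^3\le M$. All implicit constants are absolute, and our goal is $N^*\le L^{O(1)}$.

We use two standard facts. A Gaussian variable with standard deviation at least $\sigma'$ lies within $\epsilon$ of a given number with probability at most $\epsilon/\sigma'$. Also, $h$ affine functions on $\mathbb R^m$ have at most
$$\sum_{j\le m}2^j\binom hj\le(2h+1)^m\tag{6}$$
sign vectors. In particular, each stage has at most $M^\nu$ possible segment patterns: use (6) in Stage 1, and count free sets in Stage 2. Speeds strictly decrease, so $N^*\le2M^\nu$ almost surely.

### B.1 Basic estimates

The following conditioning will be used twice. Fix a set $D$ of $j\ge4$ indices and nonzero signs on it. These signs determine $\lambda_D$. Choose a $(j-2)\times j$ matrix $Q$ with orthonormal rows orthogonal to $\lambda_D$ and $\mathbf 1$. Condition on the rows outside $D$ and on $(I-Q^\top Q)Z_D$. Then $Z_D^\top\lambda_D$ is known, so $v_a$ is known for every pattern with the chosen signs. The rows of $QZ_D$ remain independent Gaussian vectors with covariance $\sigma^2I$, and
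$$Qs_D^a=(QZ_D)v_a.\tag{7}$$

**Lemma 6 (Quantitative general position).** *Each of the following fails with probability at most $M^{-2k^3}$.*

*(G1) All features have norm at most $M$.*

*(G2) Each feature is at distance at least $L^{-K}$ from the span of any $d-1$ or fewer others.*

*(G3) No $k$ features all lie within $1/L$ of the span of $d-k$ or fewer others.*

*(G4) For $j\in\{k,K\}$, every segment $a$ of every ideal path, and every set $D$ of $j$ fixed indices of $a$, we have $\|s_D^a\|_\infty>L^{-K/j}\|v_a\|$.*

*Proof.* Gaussian concentration bounds the first failure probability by $ne^{-M^2/8}$. Conditioning on the spanning features and taking a union bound gives $M^{\nu+2}L^{-K}$ for the second and $M^{\nu+k}(M/L)^{k^2}$ for the third.

For (G4), there are at most $M^K$ choices of $D$ and its signs. Condition as above. The rows outside $D$ determine a list of at most $M^\nu$ candidates for the remaining signs of a segment. For each candidate with $v_a\ne0$, equation (7) bounds the failure probability by
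$$\big(\sqrt j\,L^{-K/j}/\sigma\big)^{j-2}\le M^KL^{-K/2}.$$
A union bound, including both stages and both values of $j$, finishes the proof. ∎

The minimum-norm point of the convex hull is a convex combination of features in one hyperplane, hence of at most $d$ features. Thus (G2) gives $\gamma\ge L^{-K}/d$. By (F2), every segment satisfies
$$L^{-K-1}\le\|v_a\|\le M.\tag{8}$$

### B.2 Confinement to low-dimensional subspaces

**Lemma 7 (Approximate solutions of random equations).** *Let $\xi_1,\dots,\xi_m$ be independent Gaussian vectors with covariance $\sigma^2I$, where $m\ge k/2$. Fix numbers $c_j$ and a set $\mathcal Y$ of at most $M^{2K}$ vectors. With probability at least $1-M^{-17k^3}$, the following holds for every $\epsilon>0$: the vectors $y\in\mathcal Y$ with $\max_j|\xi_j^\top y-c_j|\le\epsilon$ lie within distance $L\epsilon$ of one subspace of dimension less than $k$.*

*Proof.* If the conclusion fails, greedy selection gives such vectors $y_1,\dots,y_k$, each at distance greater than $L\epsilon$ from the span of its predecessors. Let $h$ be the smallest of these distances. It depends only on the ordered tuple, and $|\xi_j^\top y_l-c_j|\le h/L$ for all $j,l$.

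For a fixed tuple, $\xi_j^\top y_l$ has standard deviation at least $\sigma h$ given $\xi_j^\top y_1,\dots,\xi_j^\top y_{l-1}$. The probability of all these inequalities is therefore at most $(\sigma L)^{-km}\le M^{-19k^3}$. There are at most $M^{2k^3}$ tuples. ∎

A *frame* consists of a stage, a set $T$ of fewer than $d+K$ indices, and nonzero signs outside $T$. In Stage 1 these must be the signs of $(z_i^\top x)_{i\notin T}$ for some $x$. In Stage 2 they are all positive. The *patterns of the frame* have these outside signs and fewer than $K$ fixed indices in $T$. There are at most $M^K$ of them.

**Lemma 8 (Confinement).** *With probability at least $1-M^{-2k^3}$, the following hold for every frame, every $D\subseteq T$ of size $k$, and every $\epsilon>0$.*

*(a) Fix nonzero signs on $D$. For the patterns $a$ of the frame with these signs and $\|s_D^a\|_\infty\le\epsilon$, the vectors $s^a$ lie within sup-distance $L^2\epsilon$ of one subspace of dimension at most $k$.*

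*(b) Fix endpoints $e=(e_i)_{i\in D}$. For the patterns $b$ of the frame with $D\subseteq S_b$ and $\|\lambda_D^b-e\|_\infty\le\epsilon$, the vectors $\lambda^b$ lie within sup-distance $L^2\epsilon$ of one affine subspace of dimension at most $k$.*

*(c) There is a subspace $U_D\subseteq\mathbb R^d$ of dimension at most $k$ with the following property. If $B\subseteq T\setminus D$ has size $d$ and the entries of $Z_DZ_B^{-1}$ lie in $[-1,1]$, then every column of $Z_B^{-1}$ is within distance $L$ of $U_D$.*

*Proof.* There are at most $M^{2k^3}$ sets $T$. Conditional on the rows outside $T$, there are at most $M^{k^3}$ choices of outside signs in each stage. There are at most $M^k$ choices of $D$ with its signs or endpoints. It thus suffices to apply Lemma 7 once per statement for each choice, leaving the rows outside $T$ fixed.

For (a), condition as in (7). The relevant velocities lie within $\sqrt kL\epsilon$ of a subspace $U$ of dimension less than $k$. Their rates lie within sup-distance $\max_i\|z_i\|\sqrt kL\epsilon$ of $ZU+\mathbb R\mathbf 1$.

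For (b), we may assume $k\le d$. Let $E=\operatorname{span}\{z_i-z_j:i,j\in D\}$, with orthonormal basis $u_1,\dots,u_{k-1}$. Condition on $Z_D$ and on the projections $P_{E^\perp}z_i$ for $i\in T\setminus D$. The vectors
$$\xi_j=(u_j^\top z_i)_{i\in T\setminus D}$$
remain independent Gaussians with covariance $\sigma^2I$.

If $D\subseteq S_b$, a zero-sum change of $\lambda_D$ preserves the constraints defining $\lambda^b$ and can add any vector of $E$ to $Z^\top\lambda$. It follows that $v_b\perp E$. It also follows that every constrained minimizer of $\|P_{E^\perp}Z^\top\lambda\|$ agrees with $\lambda^b$ outside $D$. Hence $y_b=\lambda^b_{T\setminus D}$ is known under our conditioning. The equation $u_j^\top v_b=0$ reads
$$\xi_j^\top y_b+u_j^\top\Big(\sum_{i\notin T}\lambda_i^bz_i+\sum_{i\in D}e_iz_i\Big)=\sum_{i\in D}(e_i-\lambda_i^b)\,u_j^\top z_i.$$
The second term on the left is known and does not depend on $b$. The right side is at most $k\epsilon\max_i\|z_i\|$ in absolute value. Lemma 7 confines $y_b$. The remaining coordinates of $\lambda^b$ are constant up to $\epsilon$.

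In both cases the distance is at most $L^2\epsilon$ provided $\max_i\|z_i\|\le M^2$. This condition fails with probability less than $M^{-3k^3}$.

For (c), condition on the rows outside $D$. Apply Lemma 7 with $\epsilon=1$ to the rows in $D$ and the columns of the matrices $Z_B^{-1}$. Since $|T\setminus B|<K$, there are at most $dM^K$ such columns. ∎

**Lemma 9 (Patterns of magnitudes).** *Let $\rho\ge L^{-4K}$. Consider vectors with at most $2n$ coordinates, bounded by $L^{2K}$ in absolute value, that lie within sup-distance $\rho$ of an affine subspace of dimension at most $k$. They can be divided into $L^{O(1)}$ classes such that any $y,y'$ in one class satisfy $|y_i'|\le2|y_i|+3\rho$ for all $i$.*

*Proof.* Assign to each $y$ a point $\tilde y$ of the subspace within sup-distance $\rho$. Classify by the signs of $\tilde y_i\pm2^j\rho$ for $0\le j\le\lceil\log_2(2L^{6K})\rceil$. These are $M^{O(1)}$ affine functions, so (6) gives $M^{O(k)}$ classes. Within a class, $|\tilde y_i'|\le\max\{\rho,2|\tilde y_i|\}$. ∎

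### B.3 The structure of a block

Assume from now on that the conclusions of Lemmas 6 and 8 hold. The rest of the argument is deterministic and applies to every $u_0$.

Call a run of $\ell$ segments *quiet* if $\ell$ times its drop is at most $L^{-16}$ times its last squared speed. Let $T$ be its set of involved indices. By Lemma 5(ii) and (G4) with $j=K$, each segment has fewer than $K$ fixed indices in $T$. Thus $|T|<d+K$, and all segments of the run belong to one frame.

A *block* is a subrun of $L$ segments.

**Lemma 10 (Two types of blocks).** *Let $\Delta$ be the drop of a block in a quiet run, rounded up to a power of two. Then $L^{-4K}\le\Delta\le L^{-14}$, and one of the following holds.*

***Type I.*** *There are a segment $a$ of the block, a pattern $b$ of the frame, a power of two $\omega\in[\Delta,1]$, and $k$-sets $D,D'\subseteq T$ such that:*

1. *$\|v_b\|$ is at most the first speed of the block, $\|\lambda^b\|_\infty\le2L^K$, and $\Pi(b,a)\le L^5\Delta$;*
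2. *$D$ is fixed in $a$, and $\|s_D^a\|_\infty\le L^5\Delta/\omega$;*
3. *$D'$ is free in $b$, and $\lambda_i^b$ is within $\omega$ of an endpoint for each $i\in D'$;*
4. *in Stage 1, $\omega\le L^{-3}$.*

***Type II.*** *The stage is Stage 1. There are a $k$-set $D\subseteq T$ and a segment $a$ of the block, with midpoint $x_a$ and duration $\tau_a$, such that $s^a$ and $Zx_a/\tau_a$ lie within sup-distance $L^7\Delta$ of $ZU_D$.*

*Proof.* Quietness and (8) give the upper bound on $\Delta$. Let $X\subseteq T$ be the set involved in the block. By Lemma 5(ii), all its segments satisfy
$$|s_i^a|\le L\sqrt\Delta\qquad(i\in X).\tag{9}$$
The $L$ segments have distinct patterns and agree outside $X$. At most $M^{4k}$ of them can have fewer than $4k$ fixed indices in $X$. So some segment has at least $4k$. Applying (G4) with $j=k$, together with (8) and (9), gives $\Delta\ge L^{-4K}$.

**Case 1: some segment $a$ has $|S_a|\le d-2k$ and at least $2k$ fixed indices in $X$.** Take $2k$ such indices and project their features orthogonally to $\operatorname{span}\{z_i:i\in S_a\}$. Choose $k$ of them spanning the largest volume, and call this set $D$.

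For $j\in D$, let $h_j$ be the distance from $z_j$ to the span of the other features indexed by $S_a\cup D$. By maximality, the $k$ unchosen features lie within $h_j$ of that span. Hence $h_j\ge1/L$ by (G3).

Let $b$ be obtained from $a$ by freeing $D$. It is a pattern of the frame, and $\|v_b\|\le\|v_a\|$. The difference $\lambda^a-\lambda^b$ is supported on $S_b$. Thus $(v_a-v_b)^\top v_b=0$ by (2), and
$$|\lambda_j^a-\lambda_j^b|\le L\|v_a-v_b\|\qquad(j\in D).$$
Using (2) again, followed by (9),
$$\|v_a-v_b\|^2=\sum_{j\in D}(\lambda_j^a-\lambda_j^b)s_j^a\le kL^2\sqrt\Delta\,\|v_a-v_b\|.$$
Therefore $|\lambda_j^a-\lambda_j^b|\le kL^3\sqrt\Delta$ on $D$, and $\Pi(b,a)\le kL^4\Delta$. Also $\|v_a-v_b\|\le1$, so (G2) gives $\|\lambda^a-\lambda^b\|_\infty\le L^K$. The block has Type I, with $D'=D$ and $\omega$ the least power of two that is at least $kL^3\sqrt\Delta$.

**Case 2: no such segment exists.** The segment with at least $4k$ fixed indices in $X$ then has more than $d-2k$ free indices. Thus $|X|>d+2k$. Every segment now has more than $2k$ fixed indices in $X$, and hence more than $d-2k$ free indices.

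Let $a$ have the longest duration in the block. For another segment $b$, put
$$J_b=\{i\notin S_a:b_i\ne a_i\}.$$
If $|J_b|<4k$, then $|S_a\setminus S_b|<6k$, so $b$ differs from $a$ in fewer than $10k$ coordinates. There are at most $M^{10k}<L$ such patterns. We may therefore choose a segment $b$ with $|J_b|\ge4k$. Lemma 5(iii) gives $\Pi(b,a)\le L^2\Delta$.

Let $D'\subseteq J_b$ index the $k$ smallest values of $|\lambda_i^b-\lambda_i^a|$, and let $\omega'\le1$ be the largest of these $k$ values. Again by Lemma 5(iii),
$$\omega'\max\{|s_i^a|,\ |g_i(t)|/\tau_a\}\le L^2\Delta\qquad(i\in J_b\setminus D',\ t\text{ in }a).\tag{10}$$

Suppose first that the stage is Stage 2, or that $\omega'\le L^{-3}/2$. The indices in $D'$ are then free in $b$, because a change between nonzero signs changes a coefficient by at least $p_*$. Choose any $k$-set $D\subseteq J_b\setminus D'$, and let $\omega$ be the least power of two that is at least $\max\{\omega',\Delta\}$. Equations (9) and (10) give $\omega\|s_D^a\|_\infty\le2L^2\Delta$. The block has Type I.

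Otherwise we are in Stage 1 and $\omega'>L^{-3}/2$. Choose a set $A\subseteq S_a\cup(J_b\setminus D')$ of size $d+k$. By (10), both $y=v_a$ and $y=x_a/\tau_a$ satisfy $\|Z_Ay\|_\infty\le2L^5\Delta$. Choose a $d$-set $B\subset A$ maximizing $|\det Z_B|$, and let $D=A\setminus B$. By Cramer's rule, the entries of $Z_DZ_B^{-1}$ lie in $[-1,1]$. Since $y=Z_B^{-1}(Z_By)$, Lemma 8(c) places $y$ within $2dL^6\Delta$ of $U_D$. The block has Type II. ∎

### B.4 Comparison of blocks

**Lemma 11 (Quiet runs are short).** *Every quiet run has at most $L^{O(1)}$ segments.*

*Proof.* Divide the run into disjoint blocks, leaving fewer than $L$ segments over. Choose the objects of Lemma 10 for each block.

First group the blocks by their type, $\Delta$, and $D$. For Type I, also record $\omega$, the signs of $a$ on $D$, the set $D'$, and the nearby endpoints on $D'$. There are $M^{O(1)}$ possible values of $\Delta$ and $\omega$, so there are $L^{O(1)}$ groups. We refine them as follows. Primes distinguish the segment and pattern chosen for a second block in the same class.

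**Type I.** By Lemma 8(a,b), we may apply Lemma 9 to the rate vectors $s^a$ and to the vectors with coordinates $\lambda_i^b-e$, where $e$ ranges over the endpoints of $i$. Within each resulting class,
$$|s_i^{a'}|\le2|s_i^a|+\frac{3L^7\Delta}{\omega},\qquad|\lambda_i^b-e|\le2|\lambda_i^{b'}-e|+3L^2\omega.\tag{11}$$
We claim that
$$\Pi(b,a')\le L^{10}\Delta.\tag{12}$$
Fix $i$ with $s_i^{a'}\ne0$. Then $e=\lambda_i^{a'}$ is an endpoint. Put $u=|\lambda_i^b-e|$.

If $u\ge6L^2\omega$, the second inequality in (11) gives $u\le4|\lambda_i^{b'}-e|$. Hence
$$u|s_i^{a'}|\le4\,\Pi(b',a')\le4L^5\Delta.$$

If $u<6L^2\omega$, then $e$ is the endpoint nearest to $\lambda_i^b$. In Stage 2 there is only one endpoint, and in Stage 1 we have $u<6/L<p_*/2$. Either $s_i^a=0$ or $\lambda_i^a$ is an endpoint, so $u|s_i^a|\le\Pi(b,a)$. The first inequality in (11) now gives
$$u|s_i^{a'}|\le2L^5\Delta+18L^9\Delta.$$
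This proves (12).

**Type II.** Put $\rho=L^7\Delta$ and apply Lemma 9 to $s^a$. Also record the signs of a point of $ZU_D$ within sup-distance $\rho$ of $Zx_a/\tau_a$. By (6), this adds a factor of at most $M^k$ to the number of classes.

A margin does not change sign within a segment, so $|z_i^\top x_a|/\tau_a\ge|s_i^a|/2$. If $|s_i^{a'}|>7\rho$, then $|s_i^a|>2\rho$. Both rescaled midpoint margins then exceed $\rho$ in absolute value. They have the same recorded sign, so $\lambda_i^a=\lambda_i^{a'}$. For every other index, $|\lambda_i^a-\lambda_i^{a'}|\,|s_i^{a'}|\le7\rho$. Thus (12) holds with $b=a$.

**Counting the blocks in a class.** Take $a'$ from the first block of the class and $b$ from the last. By (3) and (12),
$$\|v_{a'}\|^2-\|v_b\|^2\le2nL^{10}\Delta.$$
The speed $\|v_b\|$ is at most the first speed of the last block. Each intervening block of the class has drop greater than $\Delta/2$. So the class contains at most $4nL^{10}+2$ blocks. There are $L^{O(1)}$ classes, and each block has $L$ segments. ∎

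### B.5 Completing the proof of Theorem 1

*Proof.* Choose an integer $\ell_*=L^{O(1)}$ exceeding the bound in Lemma 11. No run of $\ell_*$ segments is quiet. Across each such run, the squared speed therefore decreases by a factor of at least $1+L^{-16}/\ell_*$.

By (8), a stage contains at most $O(L^{16}\ell_*K\log L)$ disjoint runs of this length. Including the incomplete runs and the final ray gives
$$N(u_0)\le L^{O(1)}=M^{O(\nu^{1/3})}\qquad\text{for every }u_0.$$
The exceptional probability is at most $5M^{-2k^3}\le M^{-\nu}$. Since $N^*\le2M^\nu$ almost surely, the exceptional event contributes at most $2$ to the expectation. ∎

## Appendix C. Proofs of the Lower Bounds

Notation introduced in Appendices A and B is not used here. The weights are equal, and we rescale Stage 1 time so that the coefficients lie in $[0,1]$.

### C.1 A counter with nearly orthonormal features

**Lemma 12 (Exact counter).** *Let $r\ge2$ and $0<\mu\le1/100$. There is a symmetric $2r\times2r$ matrix $G$, indexed by a driver $0$ and $2r-1$ walls, with $\|G-I\|\le5\mu$ and the following properties.*

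*There are a piecewise constant vector $\lambda(t)\ge0$ and continuous piecewise linear functions $g_C(t)\ge0$ on $[0,1]$, one for each wall $C$, such that almost everywhere*
$$\lambda_0=1,\qquad\sum_C\lambda_C\le2\mu^{10},\qquad\dot g_C=(G\lambda)_C,\qquad\lambda_Cg_C=0.$$
*For one wall $A_r$, the values $g_{A_r}(j2^{1-r})$, $0\le j\le2^{r-1}$, alternate between $0$ and a number $\kappa\ge\mu^{10}(\mu/4)^r$.*

*Proof.* Level 1 has one wall $B_1$. Each level $2\le j\le r$ has two walls, $A_j$ and $B_j$.

**Coefficients.** Start with $c_r>0$ and $\bar f_{r+1}=\beta_{r+1}=0$. For $j=r,\dots,2$, define
$$\bar f_j=\frac{c_j+\mu\bar f_{j+1}}2,\qquad c_{j-1}=\frac{c_j+\bar f_j-\beta_{j+1}\bar f_{j+1}}\mu,\qquad\beta_j=\frac{\mu c_{j-1}}{c_{j-1}+\mu\bar f_j}.\tag{13}$$
Let $\delta_1(t),\delta_2(t),\dots$ be the binary digits of $t$, and set $\delta_0=0$. Put $f_{r+1}=0$ and
$$f_j=\delta_j(c_j+\mu f_{j+1}),\qquad\lambda_{A_j}=\delta_{j-1}f_j,\qquad\lambda_{B_j}=(1-\delta_{j-1})f_j.$$
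The digits are independent for uniform $t$, so $f_j$ has mean $\bar f_j$. Downward induction gives
$$0\le f_j\le1.01c_j,\qquad0\le\beta_{j+1}f_{j+1}\le0.01c_j,$$
and, for $j\ge2$,
$$0.5c_j\le\bar f_j\le0.51c_j,\qquad1.49c_j\le\mu c_{j-1}\le1.51c_j,\qquad0.99\mu\le\beta_j\le\mu.$$
The recursion is homogeneous in $c_r$. Scale it so that $c_1=\mu^{10}$.

**The matrix.** Set
$$G_{00}=G_{B_jB_j}=1,\qquad G_{A_jA_j}=1+\mu^2,\qquad G_{0A_j}=\mu c_{j-1}-c_j,\qquad G_{0B_j}=-c_j.$$
For each wall $C$ of level $j-1$, set $G_{A_jC}=-\mu$ and $G_{B_jC}=\beta_j$. Complete by symmetry and set the other entries to zero. Every absolute row sum of $G-I$ is at most $5\mu$.

**The gaps.** The contribution of level $j+1$ to the rate of either wall at level $j$ is $\big(\beta_{j+1}(1-\delta_j)-\mu\delta_j\big)f_{j+1}$. Write
$$\psi_j=-(1-\delta_j)(c_j-\beta_{j+1}f_{j+1}).$$
Substitution gives $(G\lambda)_{B_1}=\psi_1$ and, for $j\ge2$,
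$$\begin{aligned}(G\lambda)_{A_j}&=\psi_j+(1-\delta_{j-1})(\mu c_{j-1}-f_j),\\(G\lambda)_{B_j}&=\psi_j+\delta_{j-1}\big(\beta_j(c_{j-1}+\mu f_j)-f_j\big).\end{aligned}$$
Both rates have period $2^{2-j}$, and both have mean zero by (13). Their signs on the four quarters of a period are:

| $(\delta_{j-1},\delta_j)$ | $00$ | $01$ | $10$ | $11$ |
|---|---|---|---|---|
| $A_j$ | $+$ | $+$ | $-$ | $0$ |
| $B_j$ | $-$ | $0$ | $+$ | $+$ |

For each wall, take the periodic antiderivative that vanishes on its zero quarter. After that quarter it increases and then decreases back to zero, so it is nonnegative. The wall's coefficient is supported on that same quarter. For $B_1$, take the antiderivative vanishing on $[1/2,1]$.

Finally, $g_{A_r}$ falls at rate $c_r$ during the third quarter of each period. Its peak is therefore $\kappa=c_r2^{-r}\ge\mu^{10}(\mu/4)^r$. ∎

*Proof of Proposition 2.* Take $Z=G^{1/2}$. Choose $u_0$ with driver margin $-3$ and wall margins $g_C(0)$. The driver stays negative on $[0,1]$, so Lemma 12 gives the Stage 1 path by uniqueness. The margin of $A_r$ rises and falls in each of $2^{r-2}$ periods. ∎

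### C.2 Finding the counter in Gaussian data

Use the assumptions of Theorem 3. Let $G$ come from Lemma 12 with $\mu=1/d$, and set
$$h=2r,\qquad s=\lfloor d/\log^{5/4}d\rfloor,\qquad\alpha=s/d.$$
These choices ensure
$$s\log s=o(n),\qquad h^3\log d=o(s),\qquad\sqrt{h/d}=o(\alpha/h).\tag{14}$$
Let $Y$ have the first $h$ features as columns, indexed like $G$, with driver $y_0$.

**Lemma 13 (Prescribing a projected Gram matrix).** *With probability tending to one, there is a set $S$ of $s$ other samples, with span $W$, such that*
$$\|Y^\top P_{W^\perp}Y-(d-s)G\|\le d^{-7r},\qquad\sigma_{\min}(Z_S)\ge\sqrt d/2,$$
*and every coordinate of $\theta=-(Z_SZ_S^\top)^{-1}Z_Sy_0$ lies in $[d^{-4},1/2]$.*

*Proof.* Put $\Sigma=Y^\top Y$. With probability tending to one, $\|\Sigma/d-I\|=O(\sqrt{h/d})$. Condition on such a $Y$, and let $U=Y\Sigma^{-1/2}$.

For $s$ independent Gaussian vectors $\xi_1,\dots,\xi_s$ with span $W$, put $V=U^\top P_WU$. Then $Y^\top P_{W^\perp}Y=\Sigma^{1/2}(I-V)\Sigma^{1/2}$. Let $\mathcal B$ consist of the symmetric matrices that are entrywise within $d^{-8r}$ of
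$$I-(d-s)\Sigma^{-1/2}G\Sigma^{-1/2}.$$
If $V\in\mathcal B$, the required Gram estimate holds. By (14), we also have
$$\|V-\alpha I\|\le\alpha/h\qquad(V\in\mathcal B).\tag{15}$$

Define $\theta$ from the $\xi_i$ as in the statement. Let $\mathcal H$ be the following event, which is symmetric in the vectors:

1. $V\in\mathcal B$;
2. the singular values of $[\xi_1\cdots\xi_s]$ lie in $[\sqrt d/2,2\sqrt d]$, and $\|U^\top\xi_i\|^2\le16h$ and $|\theta_i|\ge d^{-4}$ for all $i$;
3. all $\theta_i$ are positive.

On this event, $\|\theta\|\le2\|P_Wy_0\|/\sqrt d=O(\sqrt\alpha)$. So it suffices to find $s$ samples satisfying $\mathcal H$. We show that $\mathbb P(\mathcal H)>0$ and that, for an absolute constant $C_1\ge1$,
$$\mathbb P(\mathcal H\mid\xi_1,\dots,\xi_j)\le C_1^j\,\mathbb P(\mathcal H)\qquad(1\le j\le s),\tag{16}$$
for all values of the conditioned vectors.

**Regularity and signs.** Condition on a subspace $W$ with $V\in\mathcal B$. The Gram matrix of the $\xi_i$ is independent of $W$, and their common orientation within $W$ is uniform. The singular-value bounds therefore hold with probability $1-o(1)$.

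A uniform unit vector in $W$ has squared projection at most $2h/s$ on a given $h$-dimensional subspace, except with probability $e^{-\Omega(h)}$. Applied to the range of $P_WU$, this gives $\|U^\top\xi_i\|^2\le4d\cdot2\alpha\cdot2h/s=16h$.

Also, $-\theta_i$ is the inner product of $P_Wy_0$ with the $i$th dual basis vector. That vector has uniform direction in $W$ and norm at least $1/(2\sqrt d)$, while $\|P_Wy_0\|\ge1$. Thus $|\theta_i|<d^{-4}$ has probability $O(d^{-3})$. A union bound shows that condition 2 has conditional probability at least $1/2$.

Replacing $\xi_i$ by $-\xi_i$ preserves the distribution and conditions 1 and 2, and reverses only $\theta_i$. Consequently,
$$\mathbb P(\mathcal H)\ge2^{-s-1}\,\mathbb P(V\in\mathcal B),\qquad\mathbb P(\mathcal H\mid\xi_{1:j})\le2^{j-s}\,\mathbb P(V\in\mathcal B\mid\xi_{1:j}).$$
It remains to prove
$$\mathbb P(V\in\mathcal B\mid\xi_{1:j})\le e^{O(j)}\,\mathbb P(V\in\mathcal B)\tag{17}$$
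whenever $\xi_{1:j}$ extends to a tuple in $\mathcal H$. Define $V_j$ as we defined $V$, using these $j$ vectors. Conditions 1 and 2 give
$$\|V_j\|\le1/2,\qquad\operatorname{tr}V_j\le64jh/d.\tag{18}$$

**Densities.** The matrix $V$ has the matrix beta density (Muirhead 1982, Section 3.3)
$$\varphi_{d,s}(V)=\frac{\Gamma_h(d/2)}{\Gamma_h(s/2)\Gamma_h((d-s)/2)}\det V^{(s-h-1)/2}\det(I-V)^{(d-s-h-1)/2}$$
on $0\prec V\prec I$, where $\Gamma_h(x)=\pi^{h(h-1)/4}\prod_{i=0}^{h-1}\Gamma(x-i/2)$. For $j\le s/2$, conditional on $\xi_{1:j}$,
$$V=V_j+(I-V_j)^{1/2}V'(I-V_j)^{1/2},\qquad V'\sim\varphi_{d-j,s-j}.\tag{19}$$
This change of variables has Jacobian $\det(I-V_j)^{(h+1)/2}$.

For $0\le j\le s/2$, the density $\varphi_{d-j,s-j}$ is proportional to a product over eigenvalues of the function
$$t^{(s-j-h-1)/2}(1-t)^{(d-s-h-1)/2}.$$
Its maximizer $t_j$ lies in $[\alpha/3,\alpha]$. Its logarithm has second derivative $O(s/\alpha^2)$ on $[\alpha/4,2\alpha]$. Hence, at operator distance $\epsilon\le\alpha/12$ from $t_jI$, the density is at least $e^{-O(hs\epsilon^2/\alpha^2)}$ times its maximum.

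Integrating over an entrywise box of radius $d^{-2}$ bounds that maximum above by $d^{O(h^2)}$. The support has volume at most $2^{h^2}$, so the maximum is at least $2^{-h^2}$. Using $t_0=\alpha(1+O(h/s))$, (14), and (15), we obtain
$$\sup\varphi_{d-j,s-j}\le e^{O(s/h)},\qquad\inf_{\mathcal B}\varphi_{d,s}\ge e^{-O(s/h)}.\tag{20}$$

**Large and intermediate $j$.** The volume of $\mathcal B$ is $e^{-O(h^3\log d)}$. Thus $\mathbb P(V\in\mathcal B)\ge e^{-O(s)}$, which proves (17) for $j>s/2$. For $s/h\le j\le s/2$, equations (18)–(20) bound the ratio of the conditional and unconditional densities on $\mathcal B$ by $e^{O(s/h)}=e^{O(j)}$.

**Small $j$.** Suppose $j<s/h$, and put $s'=s-j-h-1$ and $d'=d-j-h-1$. The density ratio vanishes unless $V_j\prec V$. In that case it equals
$$\frac{\Gamma_h((d-j)/2)\,\Gamma_h(s/2)}{\Gamma_h(d/2)\,\Gamma_h((s-j)/2)}\cdot\det V^{-j/2}\cdot\frac{\det(I-V^{-1}V_j)^{s'/2}}{\det(I-V_j)^{d'/2}}.$$
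The inequalities $(x-u-1)^u\le\Gamma(x)/\Gamma(x-u)\le x^u$ bound the first factor by $(s/d')^{jh/2}$. Since $d/d'=1+O(1/h)$, equation (15) bounds the product of the first two factors by $e^{O(j)}$.

Let $\alpha_+=\alpha(1+1/h)$. By (15) and Bernoulli's inequality,
$$\det(I-V^{-1}V_j)\le\det(I-V_j/\alpha_+)\le\det(I-V_j)^{1/\alpha_+}.$$
Moreover, $s'/\alpha_+-d'\ge-O(d/h)$. By (18), the last factor is at most $\exp(O(d/h)\operatorname{tr}V_j)=e^{O(j)}$. This proves (17), and hence (16).

**Selecting the samples.** An $s$-uniform hypergraph on $m$ vertices is *$q$-spread* if each set of $j$ vertices lies in at most a fraction $q^{-j}$ of its edges. Frankston et al. (2021, Theorem 1.6) prove that, for an absolute constant $C_2$, a uniformly random set of $C_2(m/q)\log s$ vertices then contains an edge with probability tending to one as $s\to\infty$.

Take $m$ independent Gaussian vectors as vertices, and let the edges be the $s$-sets satisfying $\mathcal H$. Keep $d$ fixed and let $m\to\infty$. For each set $J$ of at most $s$ vertices, consider the fraction of its $s$-element supersets that are edges. By the bounded-differences inequality and a union bound, with probability tending to one, all these fractions are within $\mathbb P(\mathcal H)/2$ of $\mathbb P(\mathcal H\mid\xi_J)$.

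By (16), a set of $j\ge1$ vertices then lies in at most a fraction $3C_1^j(s/m)^j$ of the edges. The hypergraph is therefore $m/(3C_1s)$-spread. A uniformly chosen subset of its vertices is itself an independent Gaussian sample. It follows that $O(s\log s)$ independent Gaussian vectors contain a tuple in $\mathcal H$ with probability tending to one. By (14), the remaining $n-h$ samples suffice. ∎

### C.3 Completing the proof of Theorem 3

*Proof.* Take $S$ from Lemma 13. We may also assume that all features have norm at most $2\sqrt d$. Since $n\le d$, the initial margins can be prescribed arbitrarily. Choose $u_0$ with the following margins:

- $-d^3$ for the driver;
- $(d-s)g_C(0)$ for each wall $C$;
- zero on $S$;
- $d^3$ for every remaining sample.

**A reference path.** On the first $h$ samples, use the coefficients $\lambda(t)$ of Lemma 12. On $S$, use
$$-(Z_SZ_S^\top)^{-1}Z_SY\lambda(t),$$
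and use zero elsewhere. Call the resulting vector $\tilde\lambda(t)$. Its coordinates on $S$ differ from $\theta$ by at most $8d^{-10}$, so $\tilde\lambda(t)\in[0,1]^n$.

Let $\tilde x(0)=u_0$ and $\dot{\tilde x}=Z^\top\tilde\lambda=P_{W^\perp}Y\lambda$. On $[0,1]$, every margin changes by $O(d)$. The driver stays negative, the unused samples stay positive, and the margins on $S$ stay zero. Each wall margin is within $2d^{-7r}$ of $(d-s)g_C(t)$.

Replace the wall coordinates of $Z\tilde x(t)$ by these exact values, and call the result $\hat m(t)$. Then $\tilde\lambda(t)$ obeys the Stage 1 coefficient rules for the margin vector $\hat m(t)$.

**Comparison with the ideal path.** Let $x(t)$ be the Stage 1 flow from $u_0$, held constant after Stage 1 ends, with coefficients $\lambda^\circ(t)$. The coefficient rules are decreasing in each margin, so
$$(\lambda^\circ-\tilde\lambda)^\top(Zx-\hat m)\le0.$$
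Therefore, almost everywhere,
$$\frac12\frac{d}{dt}\|x-\tilde x\|^2\le(\lambda^\circ-\tilde\lambda)^\top(\hat m-Z\tilde x)\le2nd^{-7r}.$$
For large $d$, the margins of $x$ and $\tilde x$ thus differ by at most $d^{-3r}$ on $[0,1]$. In particular, the driver is negative along $x$, so this whole interval belongs to Stage 1.

Since $\kappa\ge d^{-2r}$ for large $d$, the error is $o(\kappa)$. Set
$$z_{\rm ev}=y_{A_r}+\frac{(d-s)\kappa}{2d^3}\,y_0.$$
As $y_0^\top x(t)=-d^3+O(d)$, we have, uniformly on $[0,1]$,
$$z_{\rm ev}^\top x(t)=(d-s)\Big(g_{A_r}(t)-\frac\kappa2+o(\kappa)\Big).$$
This is alternately negative and positive at the times $j2^{1-r}$, $0\le j\le2^{r-1}$. ∎

**More samples than dimensions.** Suppose $d<n\le d^{O(1)}$, and take equal weights and $\sigma=1/d$. Give $\lceil d/2\rceil$ samples mean zero and the others mean $e_1$, the first coordinate vector. Let $u$ be the projection of $e_1$ orthogonally to the first group. With probability tending to one, $e_1^\top u=1/2+o(1)$ and every sample in the second group has positive margin at $u$. The data are then separable.

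Apply Theorem 3 to the first group, and add a sufficiently large multiple of $u$ to its initialization. The second group stays inactive throughout the counter. Common scalings of the features and weights change only time. Hence $N^*\ge2^{r-1}$, so the exponent $1/3$ in Theorem 1 is also optimal in this regime.
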